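# A Short, Gap-Free Analysis of Optimistic Policy Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive experiments can estimate the Average Treatment Effect (ATE) almost as precisely as an oracle that knows the outcome variances. Neopane, Ramdas and Singh (2025b) made this quantitative for their Optimistic Policy Tracking algorithm (OPTrack) by bounding its Neyman regret logarithmically. Their argument divides the experiment into two phases, bounds the length of the first, and derives a convergence rate for the allocation in the second. We give a shorter proof that treats every round alike. The regret of a round is at most a multiple of a squared confidence width, and one multiplication turns this into a rate. The only outside result used is Ville's inequality. We obtain the theorem for the same algorithm and model, with explicit constants and without the term that diverges when the two arms have equal variance.

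## 1 Introduction

Estimating the ATE is a basic task in causal inference. The most precise randomized design, the Neyman allocation, samples each arm in proportion to its standard deviation. An adaptive experiment has to learn this allocation as it runs, and the Neyman regret measures the cost of doing so.

Neopane, Ramdas and Singh (2025b), henceforth NRS, proposed playing the plausible allocation nearest to $1/2$. Their main result (Theorem 5.3; we follow the numbering of the arXiv version) states that with probability at least $1-\delta$ this algorithm has Neyman regret

$$
\widetilde{\mathcal O}\big(\Delta_{(\sigma)}^{-2}+p^{-2}\log T\big). \tag{1}
$$

Here $\Delta_{(\sigma)}$ is the difference of the two standard deviations and $p$ is the smaller of the two Neyman probabilities. The notation hides doubly logarithmic factors, as well as a factor $\log(1/\delta)$ that is explicit in their proof.

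Our proof starts by clearing denominators. The Neyman allocation solves an equation that is linear in the standard deviations. The excess variance of any other allocation is a weighted square of its residual in that equation. The rule defining OPTrack then bounds this residual by a confidence width, whether or not the algorithm has moved away from $1/2$.

**Contributions.**

1. We prove (1) with no phases, no burn-in times, and no perturbation analysis of the estimated allocation. The proof includes the validity of the algorithm's confidence sequences, with their original constants.
2. The same argument removes the term $\Delta_{(\sigma)}^{-2}$ and bounds the regret of every individual round.

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 recalls the algorithm, and Section 5 states the results. Appendix A proves the regret bound, and Appendix B proves the concentration lemma it uses.

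## 2 Prior and Related Works

Variance-optimal allocation goes back to Neyman (1934). We first describe work on learning it, and then the sources of our techniques.

### 2.1 Prior Work

Hahn, Hirano and Karlan (2011) reached the efficiency bound asymptotically with a two-stage design. Kato et al. (2020) and Cook, Mishler and Ramdas (2024) did so with fully sequential designs. Dai, Gradu and Harshaw (2023) introduced the Neyman regret for inverse probability weighting. For that estimator, nearly logarithmic bounds were obtained by Neopane, Ramdas and Singh (2025a) with random outcomes and by Noarov et al. (2025) with fixed outcomes.

The closest work is NRS, to whom the algorithm and the bound (1) are due. We also keep their observation that optimism confines the allocation between $1/2$ and the Neyman allocation. Other finite-sample analyses of augmented estimators, including Li, Simchi-Levi and Zhao (2024), Chen et al. (2025) and Li and Simchi-Levi (2026), concern different designs. We know of no other proof of (1) for OPTrack.

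### 2.2 Related Works

Charging each round to a confidence width is the usual way to analyze optimistic bandit algorithms; see, for example, Abbasi-Yadkori, Pál and Szepesvári (2011). Carpentier and Munos (2011) used upper confidence bounds on standard deviations for stratified sampling.

Our concentration tools are standard. The martingale inequality is that of Freedman (1975), in the fixed-parameter form used by Beygelzimer et al. (2011). A union bound over geometric epochs is the classical route to iterated-logarithm bounds; see Howard et al. (2021). As in NRS, who credit Audibert, Munos and Szepesvári (2006), we control a standard deviation through Bernstein-type bounds on two moments.

## 3 Background

**Problem Setup.** Let $\mathcal F_t$ be generated by the first $t$ rounds. In round $t$ the algorithm picks an $\mathcal F_{t-1}$-measurable allocation $\pi_t$, draws $A_t\sim\mathrm{Bernoulli}(\pi_t)$, and observes $R_t=R_t(A_t)$. We write $\pi_t(1)=\pi_t$ and $\pi_t(0)=1-\pi_t$.

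As in the analysis of NRS, the potential outcomes $R_t(0),R_t(1)$ lie in $[0,1]$, are independent of $A_t$ given $\mathcal F_{t-1}$, and satisfy

$$
\mathbb E[R_t(a)\mid\mathcal F_{t-1}]=r^\star(a),\qquad \mathbb V[R_t(a)\mid\mathcal F_{t-1}]=\sigma^2(a).
$$

Independence across rounds is not assumed. We take $\sigma(0),\sigma(1)>0$, since otherwise (1) asserts nothing. The ATE is $r^\star(1)-r^\star(0)$.

**The A2IPW Estimator.** Given predictable reward estimates $\hat r_t(a)$, the estimator of Kato et al. (2020) averages the terms

$$
h_t=\frac{2A_t-1}{\pi_t(A_t)}\big(R_t-\hat r_t(A_t)\big)+\hat r_t(1)-\hat r_t(0).
$$

We denote the reward estimation error by $\varepsilon_t(a)=r^\star(a)-\hat r_t(a)$.

**Neyman Allocation and Regret.** The function $\sigma^2(1)/\pi+\sigma^2(0)/(1-\pi)$ attains its minimum $V^\star=(\sigma(0)+\sigma(1))^2$ at the Neyman allocation $\pi^\star=\sigma(1)/(\sigma(0)+\sigma(1))$. Put $p=\min\{\pi^\star,1-\pi^\star\}$. The Neyman regret is

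$$
\mathfrak R_T=\sum_{t=1}^T\rho_t,\qquad
\rho_t=\sum_{a\in\{0,1\}}\left(\frac{\sigma^2(a)}{\pi_t(a)}+\frac{1-\pi_t(a)}{\pi_t(a)}\,\varepsilon_t^2(a)\right)-V^\star .
$$

This realized sum of excess losses is the random quantity bounded in the high-probability theorem of NRS.

**Notation.** Fix $\delta\in(0,1)$. Logarithms are natural. The boundary function of NRS is

$$
\ell_n=\log\log 2n+0.72\log(5.2/\delta),\qquad n\ge1 .
$$

It increases with $n$, and evaluating it at $n=1$ gives

$$
\ell_n\ge 0.8+0.72\log(1/\delta). \tag{2}
$$

Statistics indexed by $t$ use only the rounds *before* $t$. Thus $N_t(a)=\sum_{s<t}\mathbb I[A_s=a]$. When $n=N_t(a)\ge1$, we let $\hat r_t(a)$ and $\hat\sigma_t^2(a)$ be the sample mean and sample variance (with divisor $n$) of the outcomes of arm $a$, and we set

$$
Z_t(a)=\sqrt{\ell_n/n}.
$$

For an arm not yet sampled, $\hat r_t(a)$ is any fixed value in $[0,1]$. Both $\sigma(a)$ and $\hat\sigma_t(a)$ are at most $1/2$.

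## 4 The Optimistic Policy Tracking Algorithm

### 4.1 Preliminaries

The quantity we track is the *imbalance*

$$
g_t=\pi_t\,\sigma(0)-(1-\pi_t)\,\sigma(1),
$$

which vanishes exactly when $\pi_t=\pi^\star$. Since

$$
\frac{\sigma^2(1)}{\pi_t}+\frac{\sigma^2(0)}{1-\pi_t}-V^\star
=\frac{1-\pi_t}{\pi_t}\sigma^2(1)+\frac{\pi_t}{1-\pi_t}\sigma^2(0)-2\sigma(0)\sigma(1)
=\frac{g_t^2}{\pi_t(1-\pi_t)},
$$

the regret of a round is

$$
\rho_t=\frac{g_t^2+\pi_t^2\,\varepsilon_t^2(0)+(1-\pi_t)^2\,\varepsilon_t^2(1)}{\pi_t(1-\pi_t)}. \tag{3}
$$

The first identity is elementary. It is an exact form of the quadratic growth of the loss used by Neopane et al. (2025a).

### 4.2 Optimistic Policy Tracking

OPTrack brackets each standard deviation by the endpoints given in Lemma B.1 of NRS,

$$
L_t(a)=\max\{0,\ \hat\sigma_t(a)-1.7Z_t(a)\},\qquad U_t(a)=\hat\sigma_t(a)+4.2Z_t(a).
$$

It then takes $\pi_t$ to be the point nearest to $1/2$ in

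$$
\mathcal{CS}_t=\left[\frac{L_t(1)}{U_t(0)+L_t(1)},\ \frac{U_t(1)}{L_t(0)+U_t(1)}\right].
$$

We make two conventions explicit. Lower endpoints are truncated at zero, and $\mathcal{CS}_t=[0,1]$ until both arms have been sampled, so that $\pi_t=1/2$ in those rounds. Since $U_t(a)>0$, the rule is always well defined and $\pi_t\in(0,1)$.

## 5 Results

The analysis has one probabilistic ingredient and one deterministic ingredient. The first holds for any allocation rule and is proved in Appendix B.

**Lemma 5.1.** *With probability at least $1-\delta$, for all $t\ge1$ and both arms $a$,*

$$
\sum_{s<t}\pi_s(a)\le 4N_t(a)+4\log(5/\delta), \tag{4}
$$

*and, whenever $N_t(a)\ge1$,*

$$
|\varepsilon_t(a)|\le3Z_t(a),\qquad \hat\sigma_t(a)-\tfrac32Z_t(a)\le\sigma(a)\le\hat\sigma_t(a)+4Z_t(a). \tag{5}
$$

The second contains everything we need to know about optimism.

**Lemma 5.2.** *Suppose both arms have been sampled before round $t$, and $\sigma(a)\in[L_t(a),U_t(a)]$ for both $a$. Then*

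$$
\min_a\pi_t(a)\ge p\qquad\text{and}\qquad |g_t|\le\max_a\big(U_t(a)-L_t(a)\big).
$$

Together they give the regret bound.

**Theorem 5.3.** *With probability at least $1-\delta$, OPTrack satisfies $\rho_t\le400\,\ell_t/(p^2t)$ for every $t\ge1$. Consequently, for all $T\ge1$ simultaneously,*

$$
\mathfrak R_T\le\frac{400\,\ell_T\,(1+\log T)}{p^2}=\widetilde{\mathcal O}\big(p^{-2}\log T\big).
$$

The proof is in Appendix A. One factor $1/p$ comes from the denominator of (3). The other comes from the squared confidence widths, because each arm is sampled at rate at least $p$.

**Comparison with NRS.** Theorem 5.3 implies (1), with the same dependence on $p$, $T$ and $\delta$. The original proof needs an estimate of the exploration time (their Lemma 5.1) and a convergence rate for the allocation (their Lemma 5.2). It also imports three lemmas from Neopane et al. (2025a), which handle the curvature of the loss and several burn-in times, and the stitching theorem of Howard et al. (2021). None of these results is used here.

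The term $\Delta_{(\sigma)}^{-2}$ in (1) comes from charging a constant for each round with $\pi_t=1/2$. By (3), the allocation in such a round costs only $\Delta_{(\sigma)}^2$. Uniform sampling is therefore cheap precisely when it lasts long, and it needs no separate treatment.

## 6 Conclusion

Written in terms of the imbalance, OPTrack can be analyzed like other optimistic algorithms: each round is paid for by a confidence width. This yields a short proof of logarithmic Neyman regret that does not degrade as the two variances approach each other.

### 6.1 Future Work

NRS ask about extensions to more than two arms. Lemma 5.2 uses the order structure of an interval, and finding its analogue on the simplex would be a natural first step.

## Appendix A: Analysis of Optimistic Policy Tracking

### A.1 Proof of Theorem 5.3

Work on the event of Lemma 5.1. By (5), Lemma 5.2 applies as soon as both arms have been sampled, and before then the allocation is $1/2$. Hence $\pi_s(a)\ge p$ for all $s$ and $a$.

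Fix $t$, and put

$$
n=\min_aN_t(a),\qquad y=g_t^2+\max_a\varepsilon_t^2(a).
$$

Then

$$
y\le2\qquad\text{and}\qquad ny\le45\,\ell_t. \tag{6}
$$

The first bound is immediate, and so is the second if $n=0$. If $n\ge1$, the second follows from $|g_t|\le6\max_aZ_t(a)$ (Lemma 5.2), $|\varepsilon_t(a)|\le3Z_t(a)$, and $nZ_t^2(a)\le\ell_t$.

Applying (4) to the less sampled arm, and then (2), gives

$$
pt\le\tfrac12+p(t-1)\le\tfrac12+4n+4\log(5/\delta)\le4n+9\,\ell_t .
$$

Multiply by $y$ and use (6):

$$
pt\,y\le4ny+9\ell_t\,y\le180\,\ell_t+18\,\ell_t\le200\,\ell_t. \tag{7}
$$

The numerator in (3) is at most $y$, and the denominator is at least $p/2$. Therefore $\rho_t\le2y/p\le400\,\ell_t/(p^2t)$. Summing over $t\le T$ finishes the proof. ∎

### A.2 Proof of Lemma 5.2

The ratio $x/(x+z)$ is nondecreasing in $x$ and nonincreasing in $z$, so $\pi^\star\in\mathcal{CS}_t$. Swapping the arms reflects $\mathcal{CS}_t$ about $1/2$ and changes the sign of $g_t$, so we may assume $\pi^\star\le1/2$. The point of $\mathcal{CS}_t$ nearest to $1/2$ is then

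$$
\pi_t=\min\left\{\frac12,\ \frac{U_t(1)}{L_t(0)+U_t(1)}\right\}\in\left[\pi^\star,\tfrac12\right].
$$

This proves the first claim and shows that $g_t\ge0$. Clearing the denominator gives $\pi_tL_t(0)-(1-\pi_t)U_t(1)\le0$. Subtracting this nonpositive quantity from $g_t$ yields

$$
0\le g_t\le\pi_t\big(\sigma(0)-L_t(0)\big)+(1-\pi_t)\big(U_t(1)-\sigma(1)\big)\le\max_a\big(U_t(a)-L_t(a)\big).\qquad∎
$$

## Appendix B: Concentration Results

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale that starts at $1$ ever reaches $e^b$ with probability at most $e^{-b}$.

**Lemma B.1 (Freedman).** *Let $(D_s)$ be martingale differences for a filtration $(\mathcal G_s)$. Suppose $|D_s|\le1$ and $\mathbb E[D_s^2\mid\mathcal G_{s-1}]\le v_s$, where $v_s$ is $\mathcal G_{s-1}$-measurable. Fix $\lambda\in(0,1]$ and $b>0$. With probability at least $1-e^{-b}$,*

$$
\sum_{s<t}D_s\le\frac34\lambda\sum_{s<t}v_s+\frac b\lambda\qquad\text{for all }t.
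$$

*Proof.* For $|z|\le1$, the exponential series gives $e^z\le1+z+(e-2)z^2\le1+z+\frac34z^2$. Hence $\mathbb E[e^{\lambda D_s}\mid\mathcal G_{s-1}]\le\exp(\frac34\lambda^2v_s)$. Apply Ville's inequality to $\exp\sum_{s\le t}(\lambda D_s-\frac34\lambda^2v_s)$. ∎

**Proof of Lemma 5.1.** Fix an arm $a$, and write $\sigma=\sigma(a)$ and $I_s=\mathbb I[A_s=a]$.

*Counts.* Apply Lemma B.1 with the filtration $(\mathcal F_s)$ and with

$$
D_s=\pi_s(a)-I_s,\qquad v_s=\pi_s(a),\qquad\lambda=1,\qquad b=\log(5/\delta).
$$

Rearranging gives (4), with failure probability at most $\delta/5$.

*Moments.* Let $\mathcal G_s$ be generated by $\mathcal F_s$ and $A_{s+1}$, and put

$$
X_s=I_s\,(R_s-r^\star(a)),\qquad Y_s=X_s^2-\sigma^2I_s.
$$

By the assumptions of Section 3, both are martingale differences for $(\mathcal G_s)$ with values in $[-1,1]$. Both have conditional variance at most $v_s=\sigma^2I_s$; for $Y_s$ this follows from $X_s^4\le X_s^2$.

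For each $m=2^k$ with $k\ge3$, apply Lemma B.1 to the four sequences $\pm X_s$ and $\pm Y_s$, with

$$
b=2\ell_m,\qquad\lambda=\min\big\{1,\ \sigma^{-1}\sqrt{2\ell_m/m}\big\}.
$$

Since $5.2^{1.44}(\log2)^2>5$, the total failure probability is at most

$$
4\sum_{k\ge3}\frac{(\delta/5.2)^{1.44}}{(k+1)^2(\log2)^2}\le\frac{4\delta}5\sum_{k\ge3}\frac1{(k+1)^2}\le\frac{4\delta}{15}.
$$

Over both arms, the count and moment bounds therefore fail with probability at most $2(\delta/5+4\delta/15)<\delta$. Assume from now on that they all hold.

*Deduction of (5).* Fix $t$ with $n=N_t(a)\ge1$, and write $Z=Z_t(a)$ and $\hat\sigma=\hat\sigma_t(a)$. If $Z\ge1/3$, then (5) holds because $|\varepsilon_t(a)|\le1$ and $|\hat\sigma-\sigma|\le1/2$.

Otherwise $n>9\ell_n>7$, so $m\le n<2m$ for one of the values $m$ above. The corresponding $\lambda$ satisfies

$$
\lambda\sigma\le\sqrt{\frac{2\ell_m}m}\le2Z,\qquad
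\frac{2\ell_m}{\lambda n}=\max\left\{\frac{2\ell_m}n,\ \frac{\sigma\sqrt{2m\ell_m}}n\right\}\le\max\left\{2Z^2,\ \tfrac32\sigma Z\right\}.
$$

Let $\bar X=\frac1n\sum_{s<t}X_s$ and $\bar Y=\frac1n\sum_{s<t}Y_s$. As $\sum_{s<t}v_s=n\sigma^2$, the moment bounds give

$$
|\bar X|,\ |\bar Y|\ \le\ d:=\tfrac32\sigma Z+\max\left\{2Z^2,\ \tfrac32\sigma Z\right\}\ \le\ 3\sigma Z+2Z^2 .
$$

We have $\varepsilon_t(a)=-\bar X$ and $\hat\sigma^2=\sigma^2+\bar Y-\bar X^2$. The three inequalities in (5) now follow in turn.

1. Since $\sigma\le1/2$ and $Z<1/3$, we have $|\varepsilon_t(a)|\le d\le3Z$.
2. We have $\hat\sigma^2\le\sigma^2+3\sigma Z+2Z^2\le(\sigma+\frac32Z)^2$, so $\hat\sigma-\frac32Z\le\sigma$.
3. The bound $\sigma\le\hat\sigma+4Z$ is trivial unless $\sigma>4Z$. In that case $d=3\sigma Z<\frac34\sigma^2<\frac13$, so $d+d^2\le4\sigma Z$ and
$$
\hat\sigma^2\ge\sigma^2-d-d^2\ge\sigma(\sigma-4Z)\ge(\sigma-4Z)^2.\qquad∎
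$$

## Appendix C: Misc. Results

These remarks are not needed for Theorem 5.3.

**Other interval constants.** The proof uses only two facts about the intervals $[L_t(a),U_t(a)]\subset[0,\infty)$. They contain $\sigma(a)$ whenever (5) holds, and their length is at most $c\sqrt{\ell_t/N_t(a)}$ with $c=6$. For general $c$, the same lines give Theorem 5.3 with $8c^2+108$ in place of $400$. This covers the symmetric radius $4.2\sqrt{\ell_t/N_t(a)}$ that appears in Appendix A of NRS. Running the algorithm at level $\delta/5$ only adds a constant to $\ell_t$.

**Convergence of the allocation.** Since $g_t=(\sigma(0)+\sigma(1))(\pi_t-\pi^\star)$, inequality (7) recovers Lemma 5.2 of NRS for every $t\ge1$:

$$
|\pi_t-\pi^\star|\le\frac1{\sigma(0)+\sigma(1)}\sqrt{\frac{200\,\ell_t}{p\,t}} .
$$

**The exact conditional variance.** The conditional variance of $h_t$ differs from the Neyman loss by a cross term:

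$$
\mathbb V[h_t\mid\mathcal F_{t-1}]=\sum_a\frac{\sigma^2(a)+\varepsilon_t^2(a)}{\pi_t(a)}-\big(\varepsilon_t(1)-\varepsilon_t(0)\big)^2=V^\star+\rho_t+2\varepsilon_t(0)\varepsilon_t(1).
$$

Including this term changes the numerator of (3) to $g_t^2+\big(\pi_t\varepsilon_t(0)+(1-\pi_t)\varepsilon_t(1)\big)^2$, which is still at most $y$. Theorem 5.3 therefore holds unchanged with $\rho_t$ replaced by $\mathbb V[h_t\mid\mathcal F_{t-1}]-V^\star$.
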